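\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\uP}{\underline{P}}
\newcommand{\ud}{\underline{d}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}

\title{Sharp Batch Complexity and the Batch--Regret Trade-off\\
for Multi-batch Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning with $S$ states, $A$ actions and horizon $H$, where the $K$ episodes are divided in advance into batches and one policy is used in each batch. Zhang, Jiang, Zhou and Ji (2022) obtained the minimax regret $\tilde O(\sqrt{SAH^3K})$, up to lower-order terms, with $O(H+\log\log K)$ batches, and showed that $\Omega(H/\log_AK+\log\log K)$ batches are needed. We give an efficient algorithm with the same leading term, smaller lower-order terms and only $O(H/\log_AK+\log\log K)$ batches. We also find the constants: when $\ln(SAH)=(\ln K)^{o(1)}$, the number of batches necessary and sufficient for this regret is
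\[
(1+o(1))\big(2e\,H/\log_AK+\log_2\log_2K\big).
\]
More generally, for every number of batches $M$ we determine the minimax regret up to a factor $\mathrm{poly}(S,A,H,M,\log K)$. The main ingredient is a single Markov policy that explores several layers at once, at every scale of reaching probability, while remaining nearly optimal.
\end{abstract}

\section{Introduction}

Regret-optimal algorithms for reinforcement learning (RL) usually decide when to change their policy by watching the data as they arrive. This is impractical when a deployment is expensive or when many episodes run in parallel, as in a clinical trial. Zhang, Jiang, Zhou and Ji \cite{ZJZJ} formalized the restriction as follows.

\begin{definition}[$M$-batch algorithm]\label{def:batch}
Integers $t_1,\dots,t_M\ge0$ with sum $K$ are fixed before learning. For $m=1,\dots,M$, the learner chooses a Markov policy using the data of the earlier batches and runs it for $t_m$ episodes.
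\end{definition}

Their main theorem gives, with $O(H+\log\log K)$ batches, the regret bound
\begin{equation}\label{eq:old}
\tilde O\Big(\sqrt{SAH^3K}+S^{\frac{15}4}A^{\frac98}H^{\frac{17}8}K^{\frac38}
+S^{\frac{19}4}A^{\frac{13}4}H^{\frac{33}4}K^{\frac14}
+S^{\frac{11}2}A^{\frac92}H^{\frac{17}2}\Big),
\end{equation}
where $\tilde O$ hides factors polylogarithmic in $SAHK/\delta$. To our knowledge this is still the best guarantee in the model. Their lower bound on the number of batches is $\Omega(H/\log_AK+\log\log K)$. The two bounds can be exponentially far apart: for $A=2$ and $H=\log_2K$ they are $O(\log K)$ and $\Omega(\log\log K)$. They also leave the exact trade-off between batches and regret open.

\begin{question}
How many batches does minimax regret require, and what is the best regret attainable with a given number of batches?
\end{question}

Throughout, $S,A\ge2$, $H\ge3$, $K\ge4$, $\delta\in(0,1)$, and
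\[
\theta=\frac{H}{\log_AK},\qquad J=\lceil\log_2\log_2K\rceil,\qquad
\iota=\lceil\ln(5S^2AHK/\delta)\rceil,\qquad \Gamma=S^4A^3H^7\iota^2 .
\]

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$ and $Z=e^{1/\alpha-1}(\theta/\alpha+3)$. Algorithm~\ref{alg:main}, with the schedule of Algorithm~\ref{alg:schedule}, uses at most $Z+J$ batches. For every MDP, with probability at least $1-\delta$,
\[
\mathrm{Regret}(K)\le CJ\Big(\sqrt{SAH^3K\iota}+\Gamma Z^2K^{\alpha}\Big),
\]
where $C$ is an absolute constant. Each policy is computed from the visit counts in $\mathrm{poly}(S,A,H,Z,\iota)$ arithmetic operations.
\end{theorem}

For instance, $\alpha=1/6$ gives $O(H/\log_AK+\log\log K)$ batches and regret
\[
\tilde O\big(\sqrt{SAH^3K}+S^4A^3H^9K^{1/6}\big).
\]
(If $K\ge A$ then $Z=O(H)$; otherwise the regret is at most $HA$.) Regret never exceeds $HK$, and $\min\{HK,S^4A^3H^9K^{1/6}\}\le S^{3.6}A^{2.7}H^{8.2}K^{1/4}$. So this guarantee implies \eqref{eq:old} for all values of the parameters.

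The same algorithm, with another schedule, is nearly optimal for every $M$. For numbers $n_1,n_2,\ldots\ge1$, with the convention $n_j=1$ for $j\le0$, define for $m\ge0$
\begin{equation}\label{eq:rho}
\Pi_{m,k}=n_mn_{m-1}\cdots n_{m-k+1},\qquad
\rho_m=\inf_{k\ge2}\Big(\frac{A^H}{\Pi_{m,k}}\Big)^{1/k},\qquad
\phi_m=\max\{n_m^{-1/2},\rho_m\}.
\end{equation}
Up to polynomial factors, $\phi_m$ is the accuracy attainable after batches of sizes $n_1\le\dots\le n_m$. For $R\ge1$ let
\begin{equation}\label{eq:nu}
\nu_1=R,\qquad \nu_{m+1}=R/\phi_m(\nu_1,\dots,\nu_m),
\end{equation}
and let $R_M$ be the unique $R$ with $\nu_M=K$. Let $\mathfrak R_M$ be the minimax expected regret of $M$-batch algorithms over MDPs with parameters $S,A,H$.

\begin{theorem}\label{thm:trade}
For every $M\ge1$, with $\delta=1/(HK)$ in the definition of $\Gamma$,
\[
\frac{R_M}{16A^2HM^2}\le\mathfrak R_M\le CM\Gamma R_M .
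\]
\end{theorem}

For example, $R_M=(A^HK^{2^{M-1}})^{1/(2^M-1)}$ when $M\ge2$ and $K\ge A^{2H}$. For longer horizons the recursion can be solved asymptotically. Let $M^*(R)=\min\{M:\mathfrak R_M\le R\}$.

\begin{theorem}\label{thm:sharp}
Let $K\to\infty$, with $S,A,H,R$ depending on $K$ and $R\ge\sqrt{SAH^3K}\,\ln K$.
\begin{enumerate}
\item[(a)] If $\ln(SAH)=(\ln K)^{o(1)}$ and $R\le(SAH\ln K)^{O(1)}\sqrt K$, then
\[
M^*(R)=(1+o(1))\,(2e\,\theta+\log_2\log_2K).
\]
\item[(b)] If $SAH=K^{o(1)}$, $\theta/\log\log K\to\infty$ and $R=K^{\alpha+o(1)}$ for a fixed $\alpha\in[1/2,1)$, then
\[
M^*(R)=(1+o(1))\,\alpha^{-1}e^{1/\alpha-1}\,\theta .
\]
\end{enumerate}
\end{theorem}

The lower bound of Theorem~\ref{thm:trade} is proved in Appendix~\ref{app:lb}, Theorem~\ref{thm:main} in Appendices~\ref{app:impl} and~\ref{app:main}, and the remaining claims in Appendix~\ref{app:other}.

\paragraph{Our contribution.}
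Theorem~\ref{thm:main} lowers the batch complexity of minimax regret to the order of the known lower bound. It also reduces the lower-order terms, and replaces the $K^3$ planning cost of \cite{ZJZJ} by a cost polylogarithmic in $K$. Theorem~\ref{thm:trade} settles the trade-off up to polynomial factors. Theorem~\ref{thm:sharp} identifies the leading constants in the batch complexity, which requires a stronger lower bound as well as the new algorithm.

\section{Related Works}

\paragraph{Batched bandits.}
The minimax regret with $M$ batches is of order $K^{1/(2-2^{1-M})}$, up to logarithms and the dependence on the number of arms \cite{Perchet,Gao}. The optimal grid there is \eqref{eq:nu} without the term $\rho_m$.

\paragraph{Episodic reinforcement learning with limited adaptivity.}
Bai et al.\ \cite{Bai} studied switching costs in tabular MDPs. Qiao et al.\ \cite{Qiao} obtained regret $\tilde O(\mathrm{poly}(S,A,H)\sqrt K)$ with $O(H+\log\log K)$ batches. The closest work to ours is \cite{ZJZJ}, which made the leading term optimal and the algorithm efficient. Huang et al.\ \cite{Huang} bound the number of deployments in linear MDPs, also with a logarithmic gap. Xiao et al.\ \cite{Xiao} showed that a single round of exploration needs exponentially many episodes.

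For reward-free exploration, Barnea, Levy and Mansour \cite{BLM} give an $H$-phase algorithm and prove that $M$ phases require $\Omega(A^{H/M}/M)$ episodes per phase. They also remark that merging consecutive layers saves phases at the price of a larger action set. That remark is the nearest precedent for exploring several layers per batch; it does not address the regret incurred while doing so. Our hard instances are variants of the combination locks in \cite{ZJZJ,BLM}.

\paragraph{Regret minimization for reinforcement learning.}
Without batches, the rate $\sqrt{SAH^3K}$ is attainable up to logarithms \cite{Azar} and cannot be improved \cite{Domingues}. The lower-order terms were removed in \cite{ZCLD}.

We use several existing tools. Models that are accurate within a factor $1+1/H$ after discarding rare transitions come from \cite{Qiao,ZJZJ}, and optimal design over occupancy measures is used in \cite{ZJZJ}. The two-sided induction between true and estimated suboptimality comes from contextual bandits \cite{Agarwal,SX}. A logarithmic barrier on occupancy measures is used for exploration in \cite{Levy}. Gap-weighted exploration is combined with trusted occupancy measures, one layer at a time, in \cite{QHS}; see also \cite{HQS}. Our variance estimates follow \cite{Azar}.

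\section{Preliminaries}

\paragraph{Episodic reinforcement learning.}
We write $x=(h,s,a)$ for a layer, a state and an action. Whenever $x$ occurs in a formula, $h,s,a$ are its components. There are $D=SAH$ such triples. The initial state $s_1$ and the rewards $r(x)\in[0,1]$ are known, and the next-state distributions $P_x$ are unknown. Policies are Markov and may be randomized. With the usual value functions, put $\Delta(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. Then $\mathrm{Regret}(K)$ is the sum of $\Delta$ over the policies of the $K$ episodes.

\paragraph{Notations.}
For $f=(f_h)_{h\le H+1}$ let $P_xf=\sum_{s'}P_x(s')f_{h+1}(s')$ and $\V_x(f)=P_x(f^2)-(P_xf)^2$. For a substochastic kernel $Q$, the occupancy measure of $\pi$ is defined by
\[
d_1(s)=\mathbb I[s=s_1],\qquad d(x)=d_h(s)\pi_h(a|s),\qquad d_{h+1}(s')=\sum_{s,a}d(x)Q_x(s').
\]
It is monotone in $Q$, and we denote it by $d^\pi$ when $Q=P$. The occupancy measures under $Q$ form a polytope $\mathcal Q(Q)$, described by nonnegativity and the flow equations. A point $q\in\mathcal Q(Q)$ is the occupancy measure of the policy $\pi_h(a|s)\propto q(x)$, taken uniform at states of mass zero.

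A \emph{schedule} is a sequence of reals $1\le n_1\le\dots\le n_M=K$. Batch $m$ lasts $\lceil n_m\rceil$ episodes, except that the run stops after $K$ episodes in total. These lengths are fixed in advance. A batch that is not cut short is \emph{full}. Besides \eqref{eq:rho}, we use
\[
p_m(0)=0,\qquad p_m(h)=\inf_{k\ge1}\big(A^h/\Pi_{m,k}\big)^{1/k}\quad(1\le h\le H).
\]
The quantities $p_m(h),\rho_m,\phi_m$ are nonincreasing in $m$ and in each $n_j$, and $p_m(h)$ is nondecreasing in $h$. Using $\Pi_{m,k}\le n_m^k$ for the first inequality and $k\to\infty$ for the last,
\begin{equation}\label{eq:range}
1/n_m\le p_m(h)\le\rho_m\le1\qquad(1\le h\le H).
\end{equation}

\section{Technique Overview}

This section is informal; the proofs are in the appendices.

\subsection{Penalized Design Framework}

We keep a substochastic lower estimate $\uP$ of $P$. Before each batch we maximize, over $\mathcal Q(\uP)$, a logarithmic design objective minus a penalty for estimated suboptimality. If the current accuracy is $\epsilon$, the solution covers the well-estimated part of every policy $\pi$ with ratio $O(D(1+\Delta(\pi)/\epsilon))$. One concave program thus replaces policy elimination.

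\subsection{Technical Challenges}

\paragraph{Exploring several layers cheaply.}
Uniform actions for $L$ steps reveal $L$ layers at a sampling cost of $A^L$, but they can lose a constant reward in every episode. One would like to randomize only after leaving the known part of the MDP. A Markov policy cannot remember whether this has happened.

\paragraph{Different scales.}
In a region reached with probability $p$, a batch of size $n$ advances about $\log_A(pn)$ layers. Each value of $p$ therefore has its own frontier, and a sharp bound must advance all frontiers together. The analysis also cannot afford to lose a constant factor in the unexplored probability in each batch.

\subsection{Key Techniques}

\paragraph{Layer-dependent smoothing.}
At each state of layer $h$ we spread the first $\beta_h$ units of estimated probability uniformly over the actions, and let the rest follow the design. The threshold $\beta_h$ is polynomially related to the probability still unexplored at layer $h$. A state of true probability at most $\beta_h$ then plays exactly uniformly. Every other state already covers all nearly optimal policies. Consequently the coverage ratio grows by a factor of at most $A$ per layer, from every starting layer (Lemma~\ref{lem:cover}).

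\paragraph{Where $2e$ comes from.}
Scale $p$ is fully explored once $\prod_j\max\{1,pn_j\}\approx A^H$. With a regret budget $R$, a batch of size $R/p$ can be played only after that. Keeping this constraint tight gives $n_{m+1}/n_m=R^{1/m}$, so
\[
n_m\approx R^{1+\ln(m/\tau)}\quad\text{for } m\ge\tau:=H/\log_AR .
\]
For $R=\sqrt K$, the size reaches $K$ at $m\approx e\tau=2e\theta$. A combination lock that is entered with probability $p$ shows that no algorithm can grow its batches faster.

\section{Algorithms}

Algorithm~\ref{alg:main} accepts any schedule. Its parameters are
\[
\kappa=300S^2A^2H^2\iota,\qquad
\epsilon_m=340\sqrt{SAH^3\iota/n_m}+10^7\,\Gamma\rho_m\quad(m\ge0).
\]
The sequence $\epsilon_m$ is deterministic and nonincreasing. We write $\ud^\pi$ for the occupancy measure under $\uP$. Line~\ref{line:smooth} is well defined because $\ud^\mu_h$ depends only on $\mu_1,\dots,\mu_{h-1}$. A positive number divided by zero is read as $+\infty$.

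\begin{algorithm}[h]
\caption{\texttt{Smoothed Design}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a schedule $n_1,\dots,n_M$ and a confidence level $\delta$.
\FOR{$m=1,2,\dots$ until $K$ episodes have been played}
\STATE From all past data compute the counts $N(x)$ and the empirical kernel $\hat P$ (uniform where $N(x)=0$).
\STATE Set $b(x)=\min\{1,\iota/N(x)\}$ and $\uP_x(s')=\frac{2H+1}{2H+2}\big(\hat P_x(s')-3Hb(x)\big)_+$.
\STATE Compute the optimal value function $\hat V$ of $(r,\hat P)$ and the gaps $\hat g(x)=\hat V_h(s)-r(x)-\hat P_x\hat V\in[0,H]$.
\STATE Set $\beta_h=\kappa\,p_{m-1}(h)$ for $1\le h\le H$.
\STATE \label{line:opt} Find $q\in\mathcal Q(\uP)$ that maximizes, within additive error $1/(4K^2)$,
\[
\Psi(q)=\sum_x\ln\big(q(x)+\beta_h\big)-\frac D{\epsilon_{m-1}}\langle q,\hat g\rangle .
\]
\STATE \label{line:smooth} Let $\tilde\pi$ be the policy of $q$. For $h=1,\dots,H$ in turn, set
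\[
\lambda_h(s)=\min\{1,\beta_h/\ud^\mu_h(s)\},\qquad
\mu_h(a|s)=\lambda_h(s)/A+(1-\lambda_h(s))\,\tilde\pi_h(a|s).
\]
\STATE Run $\mu^m=\mu$ in batch $m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:schedule} gives the schedule for Theorem~\ref{thm:main}. The sizes are constant at first, then grow at the rate that exploration permits, and finally follow the bandit grid.

\begin{algorithm}[h]
\caption{\texttt{Schedule}$(\alpha)$}\label{alg:schedule}
\begin{algorithmic}[1]
\STATE Set $R=K^\alpha$, $T=\lceil\theta/\alpha\rceil+2$, $n_1=\dots=n_T=R$ and $m=T$.
\STATE \label{line:while} While $n_mR^{1/m}\le\sqrt{Kn_m}/Z$: set $n_{m+1}=n_mR^{1/m}$ and increase $m$ by one.
\STATE \label{line:bandit} Repeat $J$ times: set $n_{m+1}=\sqrt{Kn_m}$ and increase $m$ by one.
\STATE Set $M=m$ and replace $n_M$ by $K$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

Minimax regret in tabular episodic RL takes $\Theta(H/\log_AK+\log\log K)$ batches, and the recursion \eqref{eq:nu} describes what is lost with fewer. Three questions remain. The bounds of Theorem~\ref{thm:trade} differ by a polynomial factor. Theorem~\ref{thm:main} still has a lower-order term, unlike the fully adaptive bound of \cite{ZCLD}. Finally, our lower bounds concern batch lengths fixed in advance, as in Definition~\ref{def:batch}; we have not treated data-dependent lengths.

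\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:conc}
(i) The mean of $n$ i.i.d.\ variables in $[0,1]$ with variance $\sigma^2$ is within $\sqrt{2\sigma^2\iota/n}+\iota/n$ of its expectation with probability at least $1-2e^{-\iota}$.
(ii) A binomial variable $X$ satisfies $X+\iota\ge\E X/2$ with probability at least $1-e^{-\iota}$.
\end{lemma}

Part (i) is Bernstein's inequality. Part (ii) follows from $\E e^{-X}\le e^{-(1-1/e)\E X}$ and Markov's inequality.

\begin{lemma}\label{lem:var}
If $|f_h|\le H$ for all $h$ and $f_{H+1}=0$, then for every $\pi$,
\[
\sum_xd^\pi(x)\big(f_h(s)-P_xf\big)=f_1(s_1),\qquad
\sum_xd^\pi(x)\V_x(f)\le2H\sum_xd^\pi(x)\,|f_h(s)-P_xf| .
\]
\end{lemma}
\begin{proof}
The first sum telescopes. The same identity for $f^2$ gives $\sum_xd^\pi(x)\V_x(f)\le\sum_xd^\pi(x)(f_h(s)^2-(P_xf)^2)$. Now factor the difference of squares.
\end{proof}

The next lemma divides $h$ layers between the current batch and the earlier ones.

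\begin{lemma}\label{lem:split}
Let $m,k\ge1$, $1\le h\le H$ and $p,y>0$. Suppose $p^ky\,\Pi_{m,k}\ge A^h$ and $pyn_m\ge1$. Then some $j\in\{0,\dots,h-1\}$ satisfies
\[
p_{m-1}(j)\le p\qquad\text{and}\qquad A^{h-j-1}\le pyn_m .
\]
\end{lemma}
\begin{proof}
Choose the integer $L\ge1$ with $A^{L-1}\le pyn_m<A^L$ and put $j=\max\{h-L,0\}$. The second inequality holds, and so does the first if $j=0$. If $j\ge1$, then $pyn_m<A^h$, so $k\ge2$. Moreover $p^{k-1}\Pi_{m-1,k-1}\ge A^h/(pyn_m)\ge A^j$, which gives $p_{m-1}(j)\le p$.
\end{proof}

\section{Lower Bound (First Inequality of Theorem~\ref{thm:trade})}\label{app:lb}

Fix an algorithm with lengths $t_1,\dots,t_M$ whose expected regret is at most $\mathfrak R$ on every MDP. Move empty batches to the end, so that $t_1\ge1$. Put $n_m=\max_{j\le m}t_j$ for $1\le m<M$, and $n_M=K$.

\paragraph{The instances.}
Let $\ell=H-3$. An instance has parameters $p\in(0,1]$, $\eta\in(0,1/4]$, $v\in\{1,\dots,A\}^\ell$ and $\sigma\in\{1,2\}$. Only two states are reachable: the initial state $\on$ and an absorbing state $\off$. From $\on$, the process remains in $\on$
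\begin{itemize}
\item at layer $1$, with probability $p$ under every action;
\item at layer $1+l$, for $1\le l\le\ell$, exactly when the action is $v_l$;
\item at layer $H-1$, with probability $1/2+\eta$ under action $\sigma$ and $1/2$ under the others.
\end{itemize}
The reward is $1$ at $(H,\on)$ and $0$ elsewhere. Hence
\begin{equation}\label{eq:lbgap}
\Delta(\pi)\ge p\eta\big(1-\pi_{H-1}(\sigma|\on)\big).
\end{equation}
Fix $0\le m<M$. Let $W$ be the expected number of visits to $(H-1,\on)$ in the first $m$ batches, when $\sigma=1$ and $v$ is uniformly random.

\begin{lemma}\label{lem:lock}
For every $p$ and $\eta$, $\;W\le H^{-1}A^{2-H}\prod_{j=1}^m(1+AHpt_j)$.
\end{lemma}
\begin{proof}
Let $Y_i$ be the largest $l\in\{1,\dots,\ell\}$ such that $(1+l,\on)$ is visited in the first $i$ batches, or $0$ if there is none. Let $\mathcal F_i$ be generated by the algorithm's internal randomness, the data of these batches, and $v_1,\dots,v_{Y_i}$. The likelihood of these data involves no other coordinate of $v$. So, given $\mathcal F_i$, the other coordinates are independent and uniform.

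The policy $\pi$ of batch $i+1$ is $\mathcal F_i$-measurable. Given $v$, each of its episodes visits $(1+l,\on)$ with probability $p\prod_{1\le j<l}\pi_{1+j}(v_j|\on)$. For $Y_i<l\le\ell+1$, the conditional expectation of this quantity is at most $pA^{-(l-1-Y_i)}$. A union bound gives
\[
\E[A^{Y_{i+1}}\mid\mathcal F_i]\le A^{Y_i}+\sum_{l=Y_i+1}^{\ell}A^l\,t_{i+1}\,pA^{-(l-1-Y_i)}
\le A^{Y_i}(1+AHpt_{i+1}).
\]
By the case $l=\ell+1$, batch $i+1$ contributes at most $pt_{i+1}A^{-\ell}\,\E A^{Y_i}$ to $W$. Therefore
\[
W\le A^{-\ell}\sum_{i=1}^mpt_i\prod_{j<i}(1+AHpt_j)\le\frac{A^{-\ell}}{AH}\prod_{j=1}^m(1+AHpt_j),
\]
since the sum telescopes after multiplication by $AH$.
\end{proof}

\begin{lemma}\label{lem:lbstep}
$t_{m+1}\phi_m\le16A^2HM\,\mathfrak R$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:test}
\eta^2W\le1/16\quad\Longrightarrow\quad\mathfrak R\ge t_{m+1}p\eta/4 .
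\end{equation}
The instances $(v,1)$ and $(v,2)$ differ only at $(H-1,\on)$, where each action has KL divergence at most $4\eta^2$. By the chain rule and the inequalities of Pinsker and Jensen, the total variation distance between the two laws of the policy of batch $m+1$, averaged over $v$, is at most $\sqrt{2\eta^2W}\le1/2$. Since $\pi_{H-1}(1|\on)+\pi_{H-1}(2|\on)\le1$, the expectation of $1-\pi_{H-1}(\sigma|\on)$, averaged over $v$ and $\sigma$, is at least $1/4$. Now \eqref{eq:lbgap} gives \eqref{eq:test}.

Take $p=1$ and $\eta=1/(4\sqrt{Mn_m})$. As $W\le Mn_m$, we obtain $t_{m+1}n_m^{-1/2}\le16\sqrt M\,\mathfrak R$. This completes the case $m=0$, where $\phi_0=1$.

For $m\ge1$, let $\bar p=\max\{\rho_m,1/n_{m-1}\}\le1$. We claim that
\begin{equation}\label{eq:prod}
\prod_{j=1}^m\max\{1,\bar pn_j\}\le A^H\bar p^2/\rho_m^2 .
\end{equation}
If $\bar p=1/n_{m-1}$, the product equals $\bar p^2\Pi_{m,2}$, and $\rho_m^2\Pi_{m,2}\le A^H$. Otherwise $\bar p=\rho_m>1/n_{m-1}$, and the product equals $\rho_m^k\Pi_{m,k}\le A^H$ for some $k\ge2$. This proves \eqref{eq:prod}.

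Take $p=\bar p/(AHM)$ and $\eta=\rho_m/(4A\bar p)$. Then $1+AHpt_j\le(1+1/M)\max\{1,\bar pn_j\}$. Lemma~\ref{lem:lock}, \eqref{eq:prod} and $e\le H$ give $W\le A^2\bar p^2/\rho_m^2$. So \eqref{eq:test} applies and yields $t_{m+1}\rho_m\le16A^2HM\,\mathfrak R$.
\end{proof}

Put $R=16A^2HM^2\mathfrak R$. Since $\phi_m$ is nonincreasing in $m$ and $n_M\le M\max_jt_j$, Lemma~\ref{lem:lbstep} gives $n_{m+1}\phi_m\le R$ for $0\le m<M$. In particular $R\ge1$. Since $\phi_m$ is nonincreasing in its arguments, induction gives $n_m\le\nu_m(R)$ for all $m\le M$. Thus $\nu_M(R)\ge K$. The function $\nu_M$ is strictly increasing (Appendix~\ref{app:trade}), so $R\ge R_M$. \qed

\section{Efficient Implementation of the Proposed Algorithm}\label{app:impl}

Apart from line~\ref{line:opt}, Algorithm~\ref{alg:main} consists of dynamic programming and explicit formulas. The infima defining $p_m(h)$ and $\rho_m$ are minima over $1$ and the terms with $k\le\max\{m,2\}$, because the later terms tend monotonically to $1$.

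Line~\ref{line:opt} maximizes an explicit concave function over a polytope in $[0,1]^D$. The polytope has $O(D)$ constraints, whose coefficients are rationals with $O(\iota)$ bits. By \eqref{eq:range}, $\beta_h$ and $\epsilon_{m-1}$ are at least $1/K$, so $\Psi$ is $\mathrm{poly}(D,K)$-Lipschitz on the nonnegative orthant. The ellipsoid method \cite{GLS} solves such a problem in time polynomial in the encoding length and in the logarithms of the Lipschitz constant and the inverse accuracy. Here this is $\mathrm{poly}(D,\iota)$, which proves the computational claim of Theorem~\ref{thm:main}.

We use the approximate maximizer only through the following inequality.

\begin{lemma}\label{lem:design}
In batch $m$, for every policy $\pi$,
\[
\sum_x\frac{\ud^\pi(x)}{q(x)+\beta_h}+\frac D{\epsilon_{m-1}}\langle q,\hat g\rangle
\le2D+\frac D{\epsilon_{m-1}}\langle\ud^\pi,\hat g\rangle .
\]
In particular, $\langle q,\hat g\rangle\le2\epsilon_{m-1}$.
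\end{lemma}
\begin{proof}
Let $c_x=(\ud^\pi(x)-q(x))/(q(x)+\beta_h)$, so that $|c_x|\le K$. Let $\Theta=\sum_xc_x-(D/\epsilon_{m-1})\langle\ud^\pi-q,\hat g\rangle$ and $\eta=1/(2K^2)$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$,
\[
\frac1{4K^2}\ge\Psi\big(q+\eta(\ud^\pi-q)\big)-\Psi(q)\ge\eta\Theta-\eta^2DK^2 .
\]
Hence $\Theta\le(1+D)/2\le D$. Adding $\sum_xq(x)/(q(x)+\beta_h)\le D$ proves the first claim. For the second, take $\pi$ greedy for $\hat V$, so that $\langle\ud^\pi,\hat g\rangle=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We analyze an arbitrary schedule and specialize at the end.

\paragraph{Additional notations.}
Let $N_m,b_m,\hat P^m,\uP^m,\hat V^m,\hat g^m$ be the quantities computed from the first $m$ batches; they are used in batch $m+1$. Put
\[
E=S^2AH^2,\qquad B=E\kappa,\qquad G_m(\pi)=\langle d^\pi,\hat g^m\rangle,\qquad w_m(\pi)=1+\Delta(\pi)/\epsilon_m .
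\]
Note that $H^3B\iota=300\Gamma$ and that $w_m(\pi)$ is nondecreasing in $m$.

For the analysis only, define the \emph{trusted kernel}
\[
\bar P^m_x(s')=\big(P_x(s')-9Hb_m(x)\big)_+ .
\]
It is nondecreasing in $m$, and $\|P_x-\bar P^m_x\|_1\le9SHb_m(x)$. Let $\bar d^\pi_m\le d^\pi$ be the occupancy measure under $\bar P^m$, and let
\[
z^\pi_m(h)=\sum_{s,a}\big(d^\pi(x)-\bar d^\pi_m(x)\big).
\]

These quantities have a useful interpretation. Hold the data fixed and run a fresh episode of $\pi$ in the true MDP, with an independent uniform variable in $[0,1]$ attached to each step. Call a transition $(x,s')$ \emph{$m$-trusted} if its variable is at most $\bar P^m_x(s')/P_x(s')$. An $(m-1)$-trusted transition is $m$-trusted. Then $\bar d^\pi_m(x)$ is the probability of reaching $x$ through $m$-trusted transitions only, and $z^\pi_m(h)$ is the probability that one of the first $h-1$ transitions is not $m$-trusted.

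\paragraph{The good event.}
Let $\mathcal G$ be the event that, for all $m,x,s'$,
\begin{align}
|\hat P^m_x(s')-P_x(s')|&\le\sqrt{2P_x(s')b_m(x)}+b_m(x),\label{eq:G1}\\
|(\hat P^m_x-P_x)V^*|&\le\sqrt{2\V_x(V^*)b_m(x)}+Hb_m(x),\label{eq:G2}\\
d^{\mu^m}(x)\,b_m(x)&\le4\iota/n_m\qquad\text{if $m\ge1$ and batch $m$ is full.}\label{eq:G3}
\end{align}
The successive next states observed at $x$ may be read from an i.i.d.\ sequence drawn in advance. Apply Lemma~\ref{lem:conc}(i) to each of its first $K$ prefixes and to the $S+1$ functions above. This gives \eqref{eq:G1} and \eqref{eq:G2}, both of which are trivial when $b_m(x)=1$. Given the past, the number of visits to $x$ in batch $m$ is binomial. So Lemma~\ref{lem:conc}(ii) and $b_m\le2\iota/(N_m+\iota)$ give \eqref{eq:G3}. At most $K$ batches are played, hence $\Prob[\mathcal G^c]\le(2S+3)DKe^{-\iota}\le\delta$. From now on we assume $\mathcal G$, and the rest of the argument is deterministic.

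With $c=1/(2H+1)$, \eqref{eq:G1} gives $|\hat P^m-P|\le cP+3Hb_m$ entrywise. Also $\uP^m=(\hat P^m-3Hb_m)_+/(1+c)$, $(1+c)/(1-c)=1+1/H$ and $1-c\ge2/3$. It follows that $\uP^m\le P$ and $\bar P^m\le(1+1/H)\uP^m$. Thus the occupancy measures under $\uP^m$ satisfy
\begin{equation}\label{eq:sandwich}
\bar d^\pi_m/3\le\ud^\pi\le d^\pi\qquad\text{for all }\pi .
\end{equation}

\paragraph{The induction.}
Let $\mathcal I_m$ be the statement that, for every policy $\pi$ and $1\le h\le H$,
\begin{gather}
z^\pi_m(h)\le60hB\,w_m(\pi)\,p_m(h),\label{eq:I1}\\
G_m(\pi)\le2\Delta(\pi)+\epsilon_m,\qquad\Delta(\pi)\le2G_m(\pi)+\epsilon_m .\label{eq:I2}
\end{gather}
The statement $\mathcal I_0$ holds because $p_0(h)=1$ and $\epsilon_0\ge H^2$.

\begin{lemma}\label{lem:regret}
If $\mathcal I_{m-1}$ holds, then $\Delta(\mu^m)\le29\epsilon_{m-1}$.
\end{lemma}

\begin{lemma}\label{lem:progress}
If $\mathcal I_{m-1}$ holds and batch $m$ is full, then \eqref{eq:I1} holds for $m$.
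\end{lemma}

\begin{lemma}\label{lem:eval}
If $\mathcal I_{m-1}$ holds and batch $m$ is full, then \eqref{eq:I2} holds for $m$.
\end{lemma}

Every batch played, except possibly the last, is full. Since $\lceil n_m\rceil\le2n_m$, the three lemmas show that for every schedule, on $\mathcal G$,
\begin{equation}\label{eq:general}
\mathrm{Regret}(K)\le58\sum_{m=1}^Mn_m\epsilon_{m-1}
=O\Big(\sqrt{SAH^3\iota}\sum_{m=1}^M\frac{n_m}{\sqrt{n_{m-1}}}+\Gamma\sum_{m=1}^Mn_m\rho_{m-1}\Big).
\end{equation}

\begin{lemma}\label{lem:schedule}
Algorithm~\ref{alg:schedule} returns a schedule with $M\le Z+J$ and
\[
\sum_{m=1}^M\frac{n_m}{\sqrt{n_{m-1}}}\le ZK^\alpha+(J+2)\sqrt K,\qquad
\sum_{m=1}^Mn_m\rho_{m-1}\le(J+2)Z^2K^\alpha .
\]
\end{lemma}

Substituting Lemma~\ref{lem:schedule} in \eqref{eq:general} and using $\sqrt{SAH^3\iota}\le\Gamma$ proves Theorem~\ref{thm:main}. It remains to prove the four lemmas.

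\subsection{Coverage of the Smoothed Policy}

Until the end of Section~\ref{sec:eval}, fix $m\ge1$ and assume $\mathcal I_{m-1}$. Let $q,\tilde\pi,\mu,\beta_h,\ud$ be as in batch $m$. For a policy $\pi$, abbreviate $w=w_{m-1}(\pi)$ and $\bar d=\bar d^\pi_{m-1}$. Note that $E\beta_h=Bp_{m-1}(h)$.

Call $(h,s)$ \emph{light} if $d^\mu_h(s)\le\beta_h$, and \emph{heavy} otherwise. Since $\ud^\mu\le d^\mu$, line~\ref{line:smooth} gives
\begin{equation}\label{eq:dich}
\mu_h(\cdot|s)\text{ is uniform at light states},\qquad d^\mu(x)\ge\beta_h/A\text{ at heavy states}.
\end{equation}
At layer $h$, smoothing changes the flow by $\sum_s\ud^\mu_h(s)\|\mu_h(\cdot|s)-\tilde\pi_h(\cdot|s)\|_1\le2S\beta_h$. Substochastic kernels do not increase $\ell_1$ distance, and $\beta_h$ is nondecreasing in $h$. Therefore
\begin{equation}\label{eq:l1}
\sum_{s,a}|q(x)-\ud^\mu(x)|\le2SH\beta_h\qquad\text{for every }h .
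\end{equation}
In particular $q(x)+\beta_h\le d^\mu(x)+3SH\beta_h$. By \eqref{eq:sandwich} and $\mathcal I_{m-1}$, we have $\langle\ud^\pi,\hat g^{m-1}\rangle\le2\Delta(\pi)+\epsilon_{m-1}$. Lemma~\ref{lem:design} and \eqref{eq:sandwich} now give
\begin{equation}\label{eq:cov}
\sum_x\frac{\bar d(x)}{d^\mu(x)+3SH\beta_h}\le9Dw .
\end{equation}

Consider a fresh episode of $\pi$. For $1\le j\le H$, let $\mathcal E_j$ be the event that its first $j-1$ transitions are $(m-1)$-trusted and $(j,s_j)$ is heavy. Let $\mathcal E_0$ be the sure event. For $h\ge\max\{j,1\}$ put
\[
f^j(x)=\Prob_\pi[\mathcal E_j,\ (s_h,a_h)=(s,a)].
\]

\begin{lemma}\label{lem:cover}
For $0\le j\le H$ and $h\ge\max\{j,1\}$,
\begin{align}
\Prob_\pi[\mathcal E_j^c]&\le(60j+36)Bw\,p_{m-1}(j),\label{eq:miss}\\
f^j(x)&\le100HEw\,A^{h-j+1}d^\mu(x).\label{eq:dom}
\end{align}
If batch $m$ is full, then also
\begin{equation}\label{eq:fb}
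\sum_{s,a}f^j(x)b_m(x)\le\frac{4Bw}{3SH}\cdot\frac{A^{h-j}}{n_m}.
\end{equation}
\end{lemma}
\begin{proof}
The case $j=0$ of \eqref{eq:miss} is trivial. For $j\ge1$, the denominators in \eqref{eq:cov} at the light states of layer $j$ are at most $4SH\beta_j$. So these states have $\bar d$-mass at most $36Ew\beta_j=36Bwp_{m-1}(j)$. Adding the bound on $z^\pi_{m-1}(j)$ from $\mathcal I_{m-1}$ gives \eqref{eq:miss}.

We prove \eqref{eq:dom} by induction on $h$. If $(h,s)$ is heavy, then \eqref{eq:cov}, $\mathcal I_{m-1}$ and \eqref{eq:dich} give
\[
f^j(x)\le d^\pi(x)\le\bar d(x)+z^\pi_{m-1}(h)
\le9Dw\,d^\mu(x)+(27+60H)Ew\beta_h\le100HEw\,A\,d^\mu(x).
\]
This suffices because $h\ge j$.

If $(h,s)$ is light, then $d^\mu_h(s)=Ad^\mu(x)$. So it suffices to show
\[
\sum_{a'}f^j(h,s,a')\le100HEw\,A^{h-j}d^\mu_h(s).
\]
For $h=j\ge1$ the left side is zero. For $j=0$ and $h=1$ it equals $d^\mu_1(s)$. In all other cases, the state marginals of both $f^j$ and $d^\mu$ at layer $h$ are obtained from layer $h-1$ by applying $P$, so the inequality follows from the induction hypothesis.

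Finally, \eqref{eq:dom} and \eqref{eq:G3} bound the sum in \eqref{eq:fb} by $400SAHE\iota wA^{h-j+1}/n_m$, which equals the stated expression.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}

Write $\epsilon=\epsilon_{m-1}$. By \eqref{eq:sandwich}, \eqref{eq:l1}, Lemma~\ref{lem:design} and $\mathcal I_{m-1}$,
\[
G_{m-1}(\mu)\le3\langle\ud^\mu,\hat g^{m-1}\rangle+H\sum_hz^\mu_{m-1}(h)
\le6\epsilon+6SH^3\beta_H+60H^3B\,p_{m-1}(H)\,w_{m-1}(\mu).
\]
Since $p_{m-1}(H)\le\rho_{m-1}\le10^{-7}\epsilon/\Gamma$, the second term is at most $\epsilon/2$, and the third is at most $\epsilon w_{m-1}(\mu)/4=(\epsilon+\Delta(\mu))/4$. Hence
\[
\Delta(\mu)\le2G_{m-1}(\mu)+\epsilon\le14.5\epsilon+\Delta(\mu)/2 ,
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:progress}}

Fix $\pi$, $h$ and $k\ge1$, and let $p=(A^h/\Pi_{m,k})^{1/k}\ge1/n_m$. Lemma~\ref{lem:split} with $y=1$ gives $j<h$ such that $p_{m-1}(j)\le p$ and $A^{h-j-1}\le pn_m$.

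On $\mathcal E_j$, all transitions from layers before $j$ are $m$-trusted. Given the past, a transition from $x$ fails to be $m$-trusted with probability at most $9SHb_m(x)$. By Lemma~\ref{lem:cover} and $A\ge2$,
\begin{align*}
z^\pi_m(h)&\le\Prob_\pi[\mathcal E_j^c]+9SH\sum_{i=\max\{j,1\}}^{h-1}\sum_{s,a}f^j(i,s,a)\,b_m(i,s,a)\\
&\le(60j+36)Bwp+12Bw\cdot\frac{2A^{h-j-1}}{n_m}\le60(j+1)Bwp .
\end{align*}
Use $j+1\le h$ and $w\le w_m(\pi)$, and take the infimum over $k$. \qed

\subsection{Proof of Lemma~\ref{lem:eval}}\label{sec:eval}

Fix $\pi$ and write $b=b_m$, $\hat P=\hat P^m$, $\hat V=\hat V^m$, $G=G_m(\pi)$ and $\Delta=\Delta(\pi)$. Define
\[
\omega(x)=\min\Big\{H,\ \sqrt{2\V_x(V^*)b(x)}+11SHb(x)\Big\},\qquad Y=\sum_{x:\,h<H}d^\pi(x)\omega(x).
\]
Steps 1 and 2 bound $Y$ using the decomposition
\[
d^{\rm cov}(x)=\bar d(x)\,\mathbb I[d^\mu(x)>3SH\beta_h],\qquad d^{\rm rem}=d^\pi-d^{\rm cov}\ge0 .
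\]
Step 3 converts this into \eqref{eq:I2}.

\paragraph{Step 1: the covered part.}
By \eqref{eq:cov}, the sum of $d^{\rm cov}/d^\mu$ over the support of $d^{\rm cov}$ is at most $18Dw$. So \eqref{eq:G3} gives $\langle d^{\rm cov},b\rangle\le72D\iota w/n_m$. Since $V^*_h(s)\ge P_xV^*$, Lemma~\ref{lem:var} gives $\sum_xd^\pi(x)\V_x(V^*)\le2H^2$. By Cauchy--Schwarz, $w\ge1$ and \eqref{eq:range},
\begin{equation}\label{eq:covpart}
\langle d^{\rm cov},\omega\rangle\le\sqrt{\frac{288H^2D\iota w}{n_m}}+\frac{792SHD\iota w}{n_m}
\le w\Big(17\sqrt{SAH^3\iota/n_m}+792\,\Gamma\rho_m\Big).
\end{equation}

\paragraph{Step 2: the remainder.}
Fix $h<H$. We claim that for $y\in(0,1]$,
\begin{equation}\label{eq:tail}
\sum_{s,a}d^{\rm rem}(x)\,\mathbb I[Sb(x)\ge y]\le\chi/\sqrt y,\qquad\text{where }\chi=60HBw\rho_m .
\end{equation}
Fix $k\ge2$ and let $p=(A^H/(y\Pi_{m,k}))^{1/k}$. It suffices to bound the left side by $60HBwp$. Indeed, $y^{-1/k}\le y^{-1/2}$, and we may then take the infimum over $k$.

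Suppose $pyn_m<1$. Then $p^{k-1}\Pi_{m-1,k-1}\ge A^H$, so $p_{m-1}(h)\le p$. By \eqref{eq:cov}, the $\bar d$-mass at layer $h$ outside the support of $d^{\rm cov}$ is at most $54Ew\beta_h$. So the whole mass of $d^{\rm rem}$ at layer $h$ is at most
\[
z^\pi_{m-1}(h)+54Ew\beta_h\le(60h+54)Bwp\le60HBwp .
\]

Suppose instead $pyn_m\ge1$. Lemma~\ref{lem:split}, applied to $h+1$, gives $j\le h$ with $p_{m-1}(j)\le p$ and $A^{h-j}\le pyn_m$. By $d^{\rm rem}\le d^\pi$, Markov's inequality and Lemma~\ref{lem:cover}, the left side of \eqref{eq:tail} is at most
\[
\Prob_\pi[\mathcal E_j^c]+\frac Sy\sum_{s,a}f^j(x)b(x)\le(60j+37)Bwp\le60HBwp .
\]
This proves \eqref{eq:tail}.

Since $\V_x(V^*)\le H^2/4$, we have $\omega\le12H\min\{1,\sqrt{Sb}\}$. The mass of $d^{\rm rem}$ in a layer is at most $1$, and $\chi\ge1/K$. Integrating \eqref{eq:tail} with $y=t^2$ gives
\[
\sum_{s,a}d^{\rm rem}(x)\omega(x)\le12H\int_0^1\min\{1,\chi/t\}\,dt\le12H\chi(1+\ln K)\le12H\chi\iota .
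\]
The sum over $h<H$ is at most $720H^3B\iota w\rho_m=216000\,\Gamma w\rho_m$. Together with \eqref{eq:covpart} and $\epsilon_m\le\epsilon_{m-1}$, this yields
\begin{equation}\label{eq:Y}
Y\le w\epsilon_m/20\le(\epsilon_m+\Delta)/20 .
\end{equation}

\paragraph{Step 3: from transitions to gaps.}
Let $u=\hat V-V^*$ and $X=\sum_xd^\pi(x)|(\hat P_x-P_x)\hat V|$. The terms of $X$ with $h=H$ vanish. By \eqref{eq:G1}, Cauchy--Schwarz and AM--GM,
\begin{align*}
|(\hat P_x-P_x)u|&\le\sum_{s'}|\hat P_x(s')-P_x(s')|\,|u_{h+1}(s')-P_xu|\\
&\le\sqrt{2Sb(x)\V_x(u)}+2SHb(x)\le\frac{\V_x(u)}{16H}+10SHb(x).
\end{align*}
Combining this with \eqref{eq:G2} and the trivial bound $H$ gives
\begin{equation}\label{eq:point}
|(\hat P_x-P_x)\hat V|\le\omega(x)+\V_x(u)/(16H).
\end{equation}

Let $g^*(x)=V^*_h(s)-r(x)-P_xV^*\ge0$, so that $\langle d^\pi,g^*\rangle=\Delta$. By the definitions,
\begin{equation}\label{eq:bellman}
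u_h(s)-P_xu=\hat g^m(x)-g^*(x)+(\hat P_x-P_x)\hat V .
\end{equation}
Lemma~\ref{lem:var} therefore gives $\sum_xd^\pi(x)\V_x(u)\le2H(G+\Delta+X)$. By \eqref{eq:point}, $X\le Y+(G+\Delta+X)/8$. Rearranging and using \eqref{eq:Y},
\[
X\le\tfrac87Y+\tfrac17(G+\Delta)\le\epsilon_m/10+(G+\Delta)/5 .
\]
Summing \eqref{eq:bellman} against $d^\pi$, we conclude that for every $\pi$,
\begin{equation}\label{eq:final}
|G-\Delta-u_1(s_1)|\le\epsilon_m/10+(G+\Delta)/5 .
\end{equation}
An optimal policy has $\Delta=0$, which gives $u_1(s_1)\ge-\epsilon_m/10$. A greedy policy for $\hat V$ has $G=0$, which gives $u_1(s_1)\le\epsilon_m/10$. So \eqref{eq:final} implies $|G-\Delta|\le(\epsilon_m+G+\Delta)/5$ for every $\pi$, and \eqref{eq:I2} follows. \qed

\subsection{Proof of Lemma~\ref{lem:schedule}}

We have $Z\ge T\ge3$. By induction, the sizes are nondecreasing and at most $K$. At each index $m$ reached in line~\ref{line:while},
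\[
R^{1/\alpha}=K\ge n_m=R^{1+\sum_{j=T}^{m-1}1/j}\ge R^{1+\ln(m/T)} .
\]
So the loop ends at some $m_0\le Te^{1/\alpha-1}\le Z$, and $M=m_0+J$. Before the final replacement, $K/n_M=(K/n_{m_0})^{2^{-J}}\le2$. The replacement thus at most doubles the last term of each sum. We work with the sequence before the replacement and count its last term twice.

In the first sum, the first $T$ terms total at most $ZR$. Each term from line~\ref{line:while} is at most $\sqrt K/Z$, and each term from line~\ref{line:bandit} equals $\sqrt K$. This proves the first bound.

For the second sum, $n_{m+1}\rho_m\le R$ when $m<T$. For $m\ge T-1\ge2$, taking $k=m$ in \eqref{eq:rho} gives
\[
n_{m+1}\rho_m\le U_m:=n_{m+1}\Big(\frac{A^H}{n_1\cdots n_m}\Big)^{1/m}.
\]
Direct computation shows that
\[
U_{T-1}=A^{H/(T-1)}\le R,\qquad U_m=U_{m-1}^{1-1/m}\cdot\frac{n_{m+1}}{n_m}\quad(m\ge T).
\]
Hence $U_m\le R$ for $m<m_0$. The loop ended because $\sqrt{K/n_{m_0}}<ZR^{1/m_0}$. So for $m=m_0+i$ with $0\le i<J$,
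\[
\frac{n_{m+1}}{n_m}=\Big(\frac K{n_{m_0}}\Big)^{2^{-i-1}}\le\big(ZR^{1/m_0}\big)^{2^{-i}}\le Z^{2^{-i}}R^{1/m},
\]
where we used $2^im_0\ge m_0+i$. Induction gives $U_{m_0+i}\le Z^{2-2^{-i}}R$. The second sum is therefore at most $ZR+(J+1)Z^2R$. \qed

\section{Other Missing Proofs}\label{app:other}

\subsection{Second Inequality of Theorem~\ref{thm:trade}}\label{app:trade}

As noted in Appendix~\ref{app:impl}, $\rho_m$ is a finite minimum. So $\phi_m$ is continuous, and it is nonincreasing in its arguments. By induction, $\nu_M(R)$ is continuous and strictly increasing in $R$, with $\nu_M(1)=1$ and $\nu_M(R)\ge R$. Thus $R_M$ is well defined.

Next, $\nu_{m+1}$ is a fixed nondecreasing function of the sequence $(\nu_m,\nu_{m-1},\dots)$, padded with ones, and $\nu_1\ge1$. By induction, $\nu_{m+1}\ge\nu_m$. Hence $n_m=\nu_m(R_M)$ is a schedule, and it satisfies $n_m\phi_{m-1}=R_M$. By \eqref{eq:general}, the regret on $\mathcal G$ is $O(M\Gamma R_M)$. The complement of $\mathcal G$ adds at most $\delta HK=1$ in expectation. \qed

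For the example after the theorem, let $R\ge A^H$. Then $\phi_1=\sqrt{A^H/R}$, and for $m\ge2$ we have $\rho_m\le(A^H/(\nu_m\nu_{m-1}))^{1/2}\le\nu_m^{-1/2}$. Therefore $\nu_M=R^{2-2^{1-M}}A^{-H2^{1-M}}$ for $M\ge2$. Setting this equal to $K$ gives the stated value, which is at least $A^H$ when $K\ge A^{2H}$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{lemma}\label{lem:growth}
Let $R>1$, $\tau=H/\log_AR$ and $K=R^{1+\xi}$. If $\nu_M(R)\ge K$, then $\xi<1$, and for every $u\in[0,\xi)$,
\[
M\ge\tau e^u+\log_2\frac{1-u}{1-\xi}.
\]
\end{lemma}
\begin{proof}
Let $y_m=\log_R\nu_m$, with $y_m=0$ for $m\le0$. Then \eqref{eq:nu} reads
\[
y_{m+1}=1+\min\Big\{\frac{y_m}2,\ \sup_{k\ge2}\frac{y_m+\dots+y_{m-k+1}-\tau}k\Big\}.
\]
In particular $2-y_{m+1}\ge(2-y_m)/2$. So $y_m<2$ for all $m$, and $\xi<1$.

Write $\ln_+t=\ln\max\{1,t\}$. We show by induction on $m\ge0$ that $y_{m+1}\le1+v$, where $v=\ln_+(m/\tau)$. This is clear if $v\ge1$. Otherwise, for every $k$,
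\[
\sum_{j=m-k+1}^m(y_j-v)\le\sum_{j=1}^m\Big(1+\ln_+\frac{j-1}\tau-v\Big)
\le m+\int_0^m\ln_+\frac t\tau\,dt-mv=\min\{m,\tau\}.
\]
The first inequality holds because the terms on the left with $j\le0$ are nonpositive, and all terms of the second sum are nonnegative. So the supremum in the recursion is at most $v$, as required.

Let $m_1=\lfloor\tau e^u\rfloor+1$. Then $y_{m_1}\le1+u<1+\xi\le y_M$. Since $y_m$ is nondecreasing, $M>m_1$. Finally,
\[
1-\xi\ge2-y_M\ge2^{-(M-m_1)}(1-u),
\]
which gives the claim.
\end{proof}

In part (a) of the theorem, set $\alpha=1/2$. In both parts, $SAH=K^{o(1)}$ and $R=K^{\alpha+o(1)}$.

\paragraph{Upper bounds.}
Fix $\alpha'\in(0,\alpha)$ and apply Theorem~\ref{thm:main} with $\alpha'$ and $\delta=1/(HK)$. The expected regret is at most $O(J\sqrt{SAH^3K\ln K})+K^{\alpha'+o(1)}=o(R)$. Hence, for large $K$,
\[
M^*(R)\le e^{1/\alpha'-1}(\theta/\alpha'+3)+J .
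\]
Letting $\alpha'\uparrow\alpha$ gives the upper bounds in (a) and (b).

\paragraph{Lower bounds.}
Let $M=M^*(R)$. By the upper bound, $M=O(H+J)$. Put $R'=16A^2HM^2R=K^{\alpha+o(1)}$. Theorem~\ref{thm:trade} gives $R'\ge R_M$, so Lemma~\ref{lem:growth} applies to $R'$, with
\[
\tau=(1+o(1))\,\theta/\alpha,\qquad\xi\to1/\alpha-1 .
\]
For each fixed $u\in[0,1/\alpha-1)$ we obtain $M\ge(1-o(1))e^u\theta/\alpha$. Letting $u\uparrow1/\alpha-1$ proves (b).

Under the assumptions of (a), we also have $1-\xi=\ln(R'^2/K)/\ln R'\le(\ln K)^{-1+o(1)}$. So for each fixed $u\in[0,1)$,
\[
M\ge(1-o(1))\big(2e^u\theta+\log_2\log_2K\big).
\]
Letting $u\uparrow1$ proves (a). \qed

\end{document}
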